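# The Bézout number as the critical forcing exponent of a derivative-free filter method for open polynomial systems of odd degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which forcing functions allow Stojkovska's derivative-free filter method to find a root when the Jacobian may be singular. The directions are uniform in the unit ball and the step size is found by backtracking. Let $\nu_1,\dots,\nu_n$ be odd and let the forcing function be $ct^p$ with $p\ge2$. The method solves with probability one every system given by a proper open polynomial map of degrees at most $\nu_1,\dots,\nu_n$, for every starting point and every summable tolerance sequence, if and only if $p>\nu_1\cdots\nu_n$. For proper strictly monotone polynomial maps of odd degree $\nu$ the corresponding condition is $p>\nu$. A nondecreasing forcing function that vanishes to infinite order suffices for every proper analytic map whose residual norm has no local minimizers other than roots. This does not extend to $C^\infty$ maps. For $n\ge4$, every nondecreasing forcing function of order $O(t^2)$, combined with any summable tolerance sequence, fails with positive probability on some strictly monotone $C^\infty$ homeomorphism.

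**Key words.** systems of nonlinear equations, derivative-free method, forcing function, singular Jacobian, Bézout number

**AMS subject classification.** 65H10, 90C56, 14P10

## 1 Introduction

We are concerned with the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

when only values of $F$ can be computed. Progress is measured by $f(x)=\frac12\|F(x)\|^2$.

Derivative-free line searches with a summable tolerance were developed by Li and Fukushima [12], and were combined with random directions by Diniz-Ehrhardt, Martínez and Raydan [2]. Stojkovska [17] joined these ideas with the multidimensional filter of [3, 11]. Her rule measures sufficient decrease by a general forcing function $\sigma$, for instance $\sigma(t)=ct^p$ with any $p>1$.

Corollary 2 of [17] asserts that the method reaches a root with probability one, with no assumption on the Jacobian. The proof passes from $\nabla f=F'^TF\to0$ to $F\to0$. This is justified when $F'$ is nonsingular, but not in general, as $F(x)=x^2+1$ shows. One may still hope that the assertion holds when $f$ has no local minimizers other than roots. This is the case for all open maps, including homeomorphisms and strictly monotone maps.

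Related methods are known to go beyond first-order stationarity. Random search with simple decrease is treated by Solis and Wets [16]. Greenstein and Hallak [5] obtain directional stationarity from random steps with a quadratic forcing term. Second-order stationarity is obtained in [4], with a forcing function of order $o(t^2)$, and in [14] for random search. Stationarity of a fixed order does not, however, imply (1). On the negative side, Huang and Zhang [7] analyse non-convergence of probabilistic direct search. There the step size is inherited from the previous iteration, whereas the method of [17] tries the full step every time. Convergence of scalar stochastic approximations to degenerate saddles was studied by Pemantle [15] and Karatapanis [9].

We show that the validity of the assertion is decided by the order to which $\sigma$ vanishes, and we find the exact order. For proper open polynomial maps of odd degrees $\nu_1,\dots,\nu_n$ and $p\ge2$, the assertion holds for all summable tolerances exactly when $p$ exceeds the Bézout number $\nu_1\cdots\nu_n$. For example, with the tolerances $(k+1)^{-2}$ or $(k+1)^{-1.1}$, solving all cubic homeomorphisms of $\mathbb R^{10}$ requires $p>59049$. We know of no earlier result that ties the forcing function to the degrees of the system.

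Most of the work is in the lower bounds. The tolerance keeps injecting noise, the step size depends on the sampled direction, and the iterates lie in a curved valley. We have to show that, with positive probability, they nevertheless never cross a saddle.

Section 2 recalls the algorithm. Section 3 proves convergence, and Section 4 proves the matching lower bounds and constructs the $C^\infty$ example.

## 2 Filter algorithm

**Definition 1** ([17])**.** A function $\sigma:(0,\infty)\to(0,\infty)$ is a *forcing function* if $\sigma(t_i)\to0$ implies $t_i\to0$, and $\sigma(t)/t\to0$ as $t\to0$.

The line-search rule is

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma(\alpha\|F(x_k)\|), \tag{2}$$

where the *tolerances* satisfy

$$\eta_k>0,\qquad \sum_k\eta_k<\infty. \tag{3}$$

Fix $\gamma\in(0,1)$ and any partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$, numbered so that $1\in I_1$. Put $\phi_j(x)=\|F_{I_j}(x)\|$ and $\phi=(\phi_1,\dots,\phi_m)$, so that $\|\phi\|=\|F\|$. The filter $\mathcal F$ is a finite list of such vectors. A point $y$ is *acceptable* if

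$$\forall z\in\mathcal F\quad\exists j\qquad \phi_j(y)<z_j-\gamma\max\{\|z\|,\|\phi(y)\|\}. \tag{4}$$

**Algorithm 1** ([17], with backtracking)**.**

*Step 0.* Choose $x_0$ and $\beta\in(0,1)$. Set $\mathcal F=\varnothing$ and $k=0$.

*Step 1.* Stop if $F(x_k)=0$. Otherwise draw $d_k$ and set $\alpha=1$.

*Step 2.* Let $y=x_k+\alpha d_k$. If (2) holds, go to Step 3. If (2) fails and (4) holds, delete the entries $z$ with $z\ge\phi(y)$ componentwise, add $\phi(y)$ to $\mathcal F$, and go to Step 3. If both fail, replace $\alpha$ by $\beta\alpha$ and repeat Step 2.

*Step 3.* Set $\alpha_k=\alpha$ and $x_{k+1}=y$, increase $k$, and return to Step 1.

For continuous $F$, Step 2 terminates because $\eta_kf(x_k)>0$. If the algorithm stops, we continue $\{x_k\}$ as a constant sequence. We write $\mathcal A=\{1,\beta,\beta^2,\dots\}$. The following is assumed throughout.

**Assumption 1.** The directions $d_k$ are independent and uniform in the unit ball, and $\sigma$ is a nondecreasing forcing function.

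These directions satisfy the hypotheses of [17, Corollary 2].

We call $F$ *proper* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, and *open* if it maps open sets to open sets. It is *strictly monotone* if $\langle F(x)-F(y),x-y\rangle>0$ for $x\ne y$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Convergence results

The first lemma is [17, Theorem 3] without its boundedness assumption. The argument goes back to [3].

**Lemma 3.1.** *If infinitely many vectors are added to the filter, then $F(x_k)\to0$.*

*Proof.* Let $z^1,z^2,\dots$ be the added vectors. An entry is deleted only in favour of a componentwise smaller one. Hence (4) gives, for all $i<l$, an index $j$ with $z^l_j+\gamma\|z^l\|<z^i_j$. It follows that $\gamma\|z^l\|<\|z^1\|$ and $\|z^i-z^l\|>\gamma\|z^l\|$. So $\{z^l\}$ is bounded and has no nonzero accumulation point. Between two additions, $f$ grows by a factor of at most $\prod_k(1+\eta_k)<\infty$. ■

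The next lemma uses the usual sampling argument of random search; compare [5, 16].

**Lemma 3.2.** *Let $F$ be continuous and proper. With probability one, either $F(x_k)\to0$, or there is a point $x^*$ with $F(x^*)\neq0$ such that*

$$f(y)\ge f(x^*)-\sigma(2\alpha\|F(x^*)\|)\quad\text{whenever }\alpha\in\mathcal A,\ \|y-x^*\|\le\alpha. \tag{5}$$

*Proof.* Apply the conditional Borel–Cantelli lemma to the events $\{x_k\in O,\ d_k\in O'\}$, where $O,O'$ are balls with rational centres and radii. It shows that, with probability one, $(x^*,d)$ is an accumulation point of $\{(x_k,d_k)\}$ whenever $x^*$ is an accumulation point of $\{x_k\}$ and $\|d\|\le1$.

Suppose that $F(x_k)\not\to0$. By Lemma 3.1, the accepted steps eventually satisfy (2). Then $f(x_k)/\prod_{j<k}(1+\eta_j)$ is eventually nonincreasing, so $f(x_k)$ has a limit, which is positive. By (2), $\sigma(\alpha_k\|F(x_k)\|)\to0$, and therefore $\alpha_k\to0$.

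By properness, $\{x_k\}$ has an accumulation point $x^*$. Fix $\alpha\in\mathcal A$. For large $k$ this step size is tried and violates (2). Passing to the limit along a subsequence with $(x_k,d_k)\to(x^*,(y-x^*)/\alpha)$ gives (5). ■

To contradict (5) we need to know how much descent is available near $x^*$. We use four standard facts; see [1] for the first three and [13] for the last.

- The critical values of a polynomial map $\mathbb R^n\to\mathbb R^n$ lie in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $s>0$ is given near $0$ by a convergent power series in $s^{1/e}$, for some integer $e\geq1$.
- A system of $n$ polynomial equations of degrees at most $\nu_1,\dots,\nu_n$ has at most $\nu_1\cdots\nu_n$ nonsingular solutions in $\mathbb C^n$ (Bézout).
- A point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set.

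Part (a) below is a version, for real open maps, of the classical bound on complex Łojasiewicz exponents by the Bézout number [8].

**Lemma 3.3.** *Let $F(x^*)\ne0$. There is $c>0$ such that*

$$\min_{\|y-x^*\|\le\alpha}f(y)\le f(x^*)-c\alpha^r\quad\text{for all small }\alpha>0 \tag{6}$$

*in each of the following cases:*

*(a) $F$ is an open polynomial map with $\deg F_i\le\nu_i$, and $r=\nu_1\cdots\nu_n$;*

*(b) $F$ is a strictly monotone polynomial map of degree at most $\nu$, and $r=\nu$;*

*(c) $F$ is analytic, $x^*$ is not a local minimizer of $f$, and $r$ is large enough.*

*Proof.* We may assume $x^*=0$. Put $G=F-F(0)$.

(a) Let $Q\ne0$ be a polynomial vanishing on the critical values of $G$. Choose $w$ with $\langle w,F(0)\rangle<0$ and $Q(w)\ne0$. Then $sw$ is a regular value for all small $s>0$. Select semialgebraically a solution $x(s)$ of $G(x)=sw$ of least norm. Since $G$ is open, $x(s)$ exists for small $s$ and tends to $0$.

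Write $x(s)=X(s^{1/e})$, where $X(z)=\sum_{i\ge1}a_iz^i$ and $e$ is minimal. For small complex $z$ we have $G(X(z))=z^ew$, and $\det G'(X(z))$ is not identically zero. By minimality, $e$ and the indices $i$ with $a_i\ne0$ have no common divisor. Hence the $e$ series $X(\zeta z)$, $\zeta^e=1$, are distinct.

For small $z\neq0$ their values are therefore $e$ distinct nonsingular solutions of $G(x)=z^ew$. Bézout's bound gives $e\le r$, so $\|x(s)\|\le Cs^{1/r}$. Since $f(x(s))=\frac12\|F(0)+sw\|^2\le f(0)-cs$, we obtain (6).

(b) For a unit vector $u$, the polynomial $P(s)=\langle G(su),u\rangle$ is increasing and has degree at most $\nu$. Also $P(0)=0$, and $P(1)\ge c$ uniformly in $u$. Equivalence of norms on polynomials gives $\max_{[0,1]}|P|\le Cs^{-\nu}\max_{[0,s]}|P|$ for $0<s\le1$. Thus $\|G(y)\|\ge c\min\{1,\|y\|^\nu\}$.

The map $F$ is injective, hence open by invariance of domain. So for small $s>0$ there is $y$ with $F(y)=(1-s)F(0)$, and this $y$ satisfies $\|y\|\le Cs^{1/\nu}$. This gives (6).

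(c) Take an analytic arc with $x(0)=0$ and $f(x(s))<f(0)$ for small $s>0$. Then $\|x(s)\|\le Cs$, and $f(0)-f(x(s))$ vanishes to finite order at $0$. ■

**Theorem 1.** *Let $F$ be proper. For every starting point and every sequence (3), $F(x_k)\to0$ with probability one in each of the following cases:*

*(a) $F$ is an open polynomial map with $\deg F_i\le\nu_i$, and $\liminf_{t\to0}\sigma(t)/t^{\nu_1\cdots\nu_n}=0$;*

*(b) $F$ is a strictly monotone polynomial map of degree at most $\nu$, and $\liminf_{t\to0}\sigma(t)/t^\nu=0$;*

*(c) $F$ is analytic, every local minimizer of $f$ is a root, and $\liminf_{t\to0}\sigma(t)/t^r=0$ for every $r$.*

*Proof.* Suppose that (5) holds at a point with $F(x^*)\ne0$. For small $t$, choose $\alpha\in\mathcal A$ with $\beta t<2\alpha\|F(x^*)\|\le t$. Then (5) and (6) give $\sigma(t)\ge ct^r$ for all small $t$, contrary to the hypothesis. The result now follows from Lemma 3.2. ■

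Case (c) applies, for example, to $\sigma(t)=e^{-1/t}$.

## 4 Lower bounds

In this section we also impose the following condition, which holds for $ct^p$ with $p\ge2$.

**Assumption 2.** $\sigma(t)=O(t^2)$ as $t\to0$.

All our examples satisfy $F(0)=e_1$, the first coordinate vector. In terms of $g=\|F\|^2-1$, rule (2) at a point $x$ with tolerance $\eta$ reads

$$g(x+\alpha d)\le g(x)+\eta\|F(x)\|^2-2\sigma(\alpha\|F(x)\|). \tag{7}$$

If $0\le g(x)\le1$, this implies

$$g(x+\alpha d)\le g(x)+2\eta-2\sigma(\alpha). \tag{8}$$

We first deal with the filter. Call it *closed* if no point $y$ with $\|y\|\le2$ is acceptable. A closed filter stays unchanged while the iterates remain in the unit ball.

**Lemma 4.1.** *Let $F$ be continuous, with $F_1(y)\ge1-\gamma/2$ for $\|y\|\le2$. Let $O$ be an open set on which $\|F-e_1\|<\gamma/4$, and let $x_0\in O$. For every large $k_0$, with positive probability $x_0,\dots,x_{k_0}\in O$ and the filter is closed at iteration $k_0$.*

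*Proof.* Choose $k_1$ with $\eta_{k_1}f(x_0)<\sigma(1/2)$. Shrink $O$ around $x_0$ so that $f(y)>(1+\eta_{k_1})f(x)-\sigma(1/2)$ for all $x,y\in O$.

Let $k_0>k_1$. With positive probability, $d_0,\dots,d_{k_0-1}$ are so short that all trial points lie in $O$. The full step at iteration $k_1$ then violates (2). So at iteration $k_0$ the filter has an entry $z=\phi(x)$ with $x\in O$.

We have $\|z\|\ge3/4$, $z_1<1+\gamma/4$, and $z_j<\gamma/4$ for $j>1$. Thus the right-hand side of the inequality in (4) is less than $1-\gamma/2$ for $j=1$ and is negative for $j>1$. Since $\phi_1\geq F_1$, the filter is closed. ■

Next we analyse one step in a valley. Let $n\ge2$. Suppose that $\Phi=(t,v)\in\mathbb R\times\mathbb R^{n-1}$ is a smooth coordinate system on a neighbourhood of the ball $\|x\|\le2r_0$. Suppose also that $\Phi(0)=0$, that $t$ is one of the original coordinates, and that

$$g=h(t)+V,\qquad V=\|v\|^2. \tag{9}$$

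Put $B=v'(x)$ and define the corrected coordinate

$$s=t-\big\langle (BB^T)^{-1}B\nabla t,\ v\big\rangle .$$

If the unit vector $\tau$ spans $\ker B$, then

$$s=t+O(\|v\|),\qquad \nabla s=\langle\nabla t,\tau\rangle\tau+O(\|v\|). \tag{10}$$

A superscript $+$ denotes the value at the next iterate. One-step expectations are conditional on the past.

**Lemma 4.2.** *There are constants $c_0,c_1\in(0,1/2)$ and $C$, depending only on $\Phi,r_0,n,\beta,\sigma$, with the following property. Consider an iteration with tolerance $\eta$ from a point $x$ with $\|x\|\le r_0$ and $0\le g(x)\le1$, at which the filter accepts no trial point. Suppose that no $\alpha\in\mathcal A$ with $\alpha>\ell$ satisfies (7) for any direction, that $|h'|\le H$ on $[t-\ell,t+\ell]$ with $0<H\le1/2$, and that*

$$V+\eta+H\ell\le\rho^2,\qquad 0<\rho\le\ell\le c_0 .$$

*Then the accepted step has these properties.*

*(a) $\mathbb E\alpha\le C\rho\log(1/\rho)$. If $n\ge4$, then $\mathbb E\alpha^2\le C\rho^2$.*

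*(b) If $\eta\le c_0V$ and $H\le c_0\sqrt V$, then with probability at least $c_1$ both $V^+\le(1-c_1)V$ and $g^+\le g-c_1V$ hold.*

*(c) If $n\ge4$, then $|\mathbb E(s^+-s)|\le CH\log(1/H)+C\rho^2\log(1/\rho)$. If $\Phi$ is the identity, then $s=t$ and the last term can be omitted.*

*Proof.* Take $c_0\le r_0$. Let $A_\alpha$ be the set of directions for which $\alpha$ satisfies (7). The accepted step is $\alpha(d)=\max\{\alpha\in\mathcal A:d\in A_\alpha\}$. The singular values of $B$ lie in $[c,C]$, and

$$v(x+\alpha d)=v+\alpha Bd+O(\alpha^2)\qquad(\alpha\le\ell). \tag{11}$$

(a) If $d\in A_\alpha$, then $\|v(x+\alpha d)\|^2\le V+2\eta+H\ell\le2\rho^2$. The points $y$ with $\|y-x\|\le\alpha$ and $\|v(y)\|\le2\rho$ form a set of volume at most $C\alpha\rho^{n-1}$. Hence

$$\mathbb P(A_\alpha)\le\min\{1,C(\rho/\alpha)^{n-1}\}. \tag{12}$$

Multiply by $\alpha$ or $\alpha^2$ and sum over $\mathcal A$.

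(b) We exhibit directions for which backtracking must stop well inside the valley. Fix a small constant $\lambda_0$. Choose $\lambda\in(\beta\lambda_0,\lambda_0]$ so that $2\sqrt{\beta V}/\lambda$ is an integer power of $\beta$. For every $\alpha\in\mathcal A$, the number $\omega=\lambda\alpha/\sqrt V$ then satisfies

$$\omega\ge2/\sqrt\beta\quad\text{or}\quad\omega\le2\sqrt\beta .$$

For a small constant $\kappa$, the event $\|Bd+\lambda v/\sqrt V\|\le\kappa$ has probability at least $c(\kappa)>0$. Take $c_0\le\kappa$. On this event, by (11), a trial step $\alpha\le\ell$ changes each of $V$ and $g$ by

$$V\big[\omega(\omega-2)+O(\kappa\omega(1+\omega))\big].$$

Fix $\kappa$ small, and then $c_0$ small. If $\omega\ge2/\sqrt\beta$, the change is at least $cV>2\eta$, so the step is rejected. If $\omega\le2\sqrt\beta$, the change is at most $-c\omega V$.

By Assumption 2, the forcing term in (7) is at most $C\omega^2V$. Moreover $\alpha\le\sqrt V\le\ell$ when $\omega\le\lambda$. Hence (7) holds whenever $\omega\le\omega_0$, for a constant $\omega_0>0$. Since $\alpha=1$ is rejected, the accepted step has $\beta\omega_0\le\omega\le2\sqrt\beta$. This proves (b).

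(c) Let $R$ be the reflection in $\tau^\perp$. It preserves the law of $d$, and $BR=B$. Therefore

$$\big|\mathbb E[\alpha(d)\langle\tau,d\rangle]\big|\le\tfrac12\mathbb E|\alpha(d)-\alpha(Rd)|\le\sum_{\alpha\in\mathcal A}\alpha\,\mathbb P(A_\alpha\setminus RA_\alpha). \tag{13}$$

Let $\alpha\le\min\{\ell,\sqrt\rho\}$ and put $w=v+\alpha Bd$. For $d\in A_\alpha\setminus RA_\alpha$ we have $\|w\|\le C\rho$. Both $g(x+\alpha d)$ and $g(x+\alpha Rd)$ then equal

$$h(t)+\|w\|^2+O(H\alpha+\rho\alpha^2).$$

One of them satisfies (7) and the other does not. So $\|w\|^2$ lies in an interval of length $C(H\alpha+\rho\alpha^2)$ that does not depend on $d$.

The vector $w$ has density at most $C\alpha^{1-n}$. On the event considered, its last $n-3$ coordinates range over a set of volume at most $C\min\{\alpha,\rho\}^{n-3}$. When these are fixed, its first two coordinates lie in an annulus or disc of area at most $C(H\alpha+\rho\alpha^2)$. Consequently

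$$\alpha\,\mathbb P(A_\alpha\setminus RA_\alpha)\le C(H+\rho\alpha)\min\{1,\rho/\alpha\}^{n-3}.$$

The left-hand side is also at most $\alpha$. Since $n\ge4$, we obtain

$$\alpha\,\mathbb P(A_\alpha\setminus RA_\alpha)\le C\min\{\alpha,H\}+C\rho\min\{\alpha,\rho\}. \tag{14}$$

For $\alpha>\sqrt\rho$, inequality (14) follows from (12). Thus the sum in (13) is at most $CH\log(1/H)+C\rho^2\log(1/\rho)$. By (10),

$$s^+-s=\langle\nabla t,\tau\rangle\,\alpha\langle\tau,d\rangle+O(\rho\alpha+\alpha^2),$$

and by (a) the remainder has expectation $O(\rho^2)$.

If $\Phi$ is the identity, this remainder and the one in (11) vanish. The annulus argument then applies to every $\alpha\le\ell$ and gives (14) without its last term. ■

We now give the polynomial examples. Let $\nu_1,\dots,\nu_n$ be odd, with $\nu_1\ge3$, and put

$$F(x)=\big(1+\varepsilon x_1^{\nu_1},\ x_1-x_2^{\nu_2},\ \dots,\ x_{n-1}-x_n^{\nu_n}\big),\qquad D=\nu_1\cdots\nu_n. \tag{15}$$

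Here subscripts denote coordinates. Such chains are the standard examples of large Łojasiewicz exponents; see [10]. For odd $\nu\ge3$ we also consider the strictly monotone map

$$F(x)=(1+\varepsilon x_1^\nu,\ x_2,\dots,x_n),\qquad D=\nu. \tag{16}$$

Both maps are homeomorphisms of $\mathbb R^n$, since $F(x)=y$ can be solved successively for the coordinates of $x$. In particular, they are proper and open, and each has exactly one root.

**Theorem 2.** *Let Assumptions 1–2 hold, and let $\liminf_{t\to0}\sigma(t)/t^D>0$. Suppose that the tolerances satisfy*

- *$\eta_k=O(k^{-a})$ with $a>D/(D-2)$, if $n\ge4$;*
- *$\eta_k=O(k^{-a})$ with $a>2D/(D-2)$, if $n=2$ or $3$;*
- *$\eta_k=O(\theta^k)$ with $0<\theta<1$, if $n=1$.*

*Let $F$ be given by (15) or (16), with $\varepsilon>0$ small enough. Then there is a nonempty open set of starting points from each of which, with positive probability, $\|F(x_k)\|\ge1$ for all $k$.*

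The exponent $D/(D-2)$ is, after a change of time, the threshold found in [9] for scalar stochastic approximation.

*Proof.* **The shape of $g$.** For (15), put $t=x_n$ and $u=(F_2,\dots,F_n)$. Then $(t,u)$ is a global polynomial coordinate system, and

$$g=2\varepsilon x_1^{\nu_1}+\varepsilon^2x_1^{2\nu_1}+\|u\|^2 .$$

On $\|x\|\le2$ we have $x_1=t^{D/\nu_1}+O(\|u\|)$, so $|x_1|^{\nu_1}\le C(|t|^D+\|u\|^2)$. For small $\varepsilon$ it follows that

$$g\ge-C_0\varepsilon|t|^D\quad\text{and}\quad F_1\ge1-\gamma/2\qquad\text{on }\|x\|\le2, \tag{17}$$

with $C_0$ independent of $\varepsilon$.

At the origin, $\nabla_ug=0$ and $\nabla^2_ug=2I$. By the Morse lemma with parameters [6, Lemma C.6.1], there are local coordinates $(t,v)$ in which (9) holds. Here $h(t)$ is the value of $g$ on the analytic curve $\nabla_ug=0$. On that curve $u=O(|x_1|^{\nu_1-1})$, so $x_1\sim t^{D/\nu_1}$ and $\|u\|^2=o(|x_1|^{\nu_1})$. Thus $h$ is analytic and

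$$h(t)=2\varepsilon t^D+O(t^{D+1}). \tag{18}$$

For (16), take $t=x_1$ and $v=(x_2,\dots,x_n)$; then (9), (17) and (18) are immediate. From here on the two examples are treated together. For $n=1$ we set $V=0$.

**Only short steps are accepted.** Let $\delta=1/(32D)$ if $n\ge2$. If $n=1$, choose $\delta>0$ with $(1-\delta)^D>\theta$. There is $b>0$ with $\sigma(\alpha)\ge b\alpha^D$ on $(0,1]$. Fix $\varepsilon$ so that (17) holds and

$$(15+C_0)\varepsilon\le2b\,(\delta/(1+\delta))^D .$$

Constants may now depend on $\varepsilon$. Take $r_0\le1$ so small that (9) holds for $\|x\|\le2r_0$ and

$$\varepsilon t^D\le h(t)\le3\varepsilon t^D,\qquad 0<h'(t)/h(t)\le1.1D/t\qquad(0<t\le2r_0). \tag{19}$$

For a small constant $g_0$, let

$$\Omega=\{x:\ \|x\|\le r_0,\ t>0,\ g\le g_0,\ V\le2h(t)\}.$$

This set shrinks to the origin as $g_0\to0$. Suppose that $x\in\Omega$, $\eta\le h(t)$ and $\alpha$ satisfies (7). By (8) and (17),

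$$2b\alpha^D\le5h(t)+C_0\varepsilon(t+\alpha)^D\le(15+C_0)\varepsilon(t+\alpha)^D .$$

Hence

$$\alpha\le\delta t. \tag{20}$$

This settles $n=1$. Apply Lemma 4.1 to $O=(t_*,2t_*)$, with $t_*>0$ small and $k_0$ large. By induction, for $k\ge k_0$,

$$t(x_k)\ge(1-\delta)^{k-k_0}t_*,\qquad \eta_k\le h(t(x_k)),\qquad g(x_k)\le g(x_{k_0})+2\sum_{i\ge k_0}\eta_i\le g_0 .$$

So the iterates stay in $\Omega$, where $g>0$.

**Three one-step estimates.** Let $n\ge2$. Choose $q>D/a$ such that $q<D-2$ if $n\ge4$, and $q<D/2-1$ otherwise. Choose $\mu>0$ with $\mu+(1+\mu)D/q<a$, and $N\ge2$ with $N\mu>1$.

For a large $k_0$, call an index $k\ge k_0$ *good* if the filter is closed, $x_k\in\Omega$, and $\eta_k\le k^{-\mu}h(t(x_k))$. At a good index, Lemma 4.2 applies with $\ell=\delta t$, $H=Ct^{D-1}$ and $\rho=Ct^{D/2}$. Its part (a) gives

$$\mathbb E(\alpha/t)^N\le Ct^q. \tag{21}$$

The first estimate says that $t$ cannot decrease quickly. Put $X=t^{-q}$ if $n\le3$, and $X=s^{-q}$ if $n\ge4$. For $n\le3$, part (a) gives

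$$\mathbb EX^+-X\le Ct^{D/2-1-q}\log(1/t).$$

For $n\ge4$ we have $s,s^+\in[t/2,2t]$ by (10), since $V,V^+\le Ct^D$. Taylor's formula and parts (a) and (c) then give

$$\mathbb EX^+-X\le Ct^{D-2-q}\log(1/t).$$

In both cases

$$\mathbb EX^+\le X+C. \tag{22}$$

The second estimate keeps the iterates near the floor of the valley. Put $W=V/h(t)=g/h(t)-1$ and $U=\max\{W-1,0\}$. By (19) and (20), $h(t)/h(t^+)\le1+2D\alpha/t$. Together with (8), this yields

$$W^+\le W+\xi,\qquad \xi:=2k^{-\mu}+8D\alpha/t\le1/2 .$$

If $W\le1/2$, then $U^+=0$. If $W>1/2$, the hypotheses of Lemma 4.2(b) hold, because $k_0$ is large and $D-1>D/2$. On the event $S$ provided there, $W^+\le(1-c_1)W+\xi$. Therefore $U^+\le(1-c_1\mathbf 1_S)U+\xi$.

We have $\mathbb E(1-c_1\mathbf 1_S)^N\le1-c_1^2$, and $(y+z)^N\le(1+c_1^2)y^N+Cz^N$ for $y,z\ge0$. With (21) we obtain

$$\mathbb E(U^+)^N\le U^N+Ck^{-N\mu}+Ct^q\mathbf 1_{\{W>1/2\}}. \tag{23}$$

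The third estimate compensates for the last term. Put $Y=g^{q/D}$, so that $Y\ge ct^q$. By (8), $Y^+\le Y+(2\eta_k)^{q/D}$. If $W>1/2$, then $V\ge g/3$, so $Y^+\le(1-c)Y$ on $S$. Hence

$$\mathbb EY^+\le Y+Ck^{-aq/D}-ct^q\mathbf 1_{\{W>1/2\}}. \tag{24}$$

**Conclusion.** For a large constant $K$, let $Z_k$ be the value of $U^N+KY+k^{-1-\mu}X$ at $x_k$. At a good index, (22)–(24) give

$$\mathbb EZ_{k+1}\le Z_k+C\big(k^{-N\mu}+k^{-aq/D}+k^{-1-\mu}\big). \tag{25}$$

The added terms are summable.

Put $z_0=\min\{1,Kg_0^{q/D}\}$. If $k-1$ is good and $Z_k\le z_0$, then $k$ is good. Indeed, (20) gives $t>0$ and $\|x_k\|\le r_0$. The bound on $Z_k$ gives $W\le2$, $g\le g_0$ and $t\ge ck^{-(1+\mu)/q}$. By the choice of $\mu$, the last inequality implies $\eta_k\le k^{-\mu}h(t)$ when $k_0$ is large.

Let $O=\{\|x\|<r_0,\ t_*<t<2t_*,\ V<h(t)\}$. Take $t_*>0$ so small that Lemma 4.1 applies and $KY\le z_0/4$ on $O$. Let $x_0\in O$, and condition on the event of that lemma. For large $k_0$, the index $k_0$ is good, $Z_{k_0}\le z_0/2$, and the added terms in (25) sum to at most $z_0/4$ over $k\geq k_0$.

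Let $T$ be the first index after $k_0$ that is not good. Then $Z_T>z_0$ if $T<\infty$, while $Z_{\min\{k,T\}}$ is nonnegative and has expectation at most $3z_0/4$. Therefore $\mathbb P(T<\infty)\le3/4$. On $\{T=\infty\}$ we have $g(x_k)>0$ for all $k$. ■

For smooth maps the trap can be adapted to both parameters, however flat $\sigma$ is and however slowly $\sum\eta_k$ converges.

**Theorem 3.** *Let $n\ge4$, let Assumptions 1–2 hold, and let $\{\eta_k\}$ be any sequence (3). There is a strictly monotone $C^\infty$ homeomorphism $F$ of $\mathbb R^n$ for which $f$ has exactly one stationary point besides the root, and which has the following property. From each point of a nonempty open set, with positive probability, $\|F(x_k)\|\ge1$ for all $k$.*

*Proof.* For $j\ge2$ put

$$t_j=2^{-j},\qquad \ell_j=t_j/8,\qquad E_j=\min\{8^{-j},\sigma(\ell_j)/2\}.$$

Choose integers $K_j\ge3/E_{j+1}$ with $2\sum_{k\ge K_j}\eta_k\le E_{j+1}/3$, and put $H_j=K_j^{-4}$.

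Write $x=(t,v)$ and let $F(x)=(\psi(t),v)$, so that (9) holds with $h=\psi^2-1$. Here $\psi$ is a smooth increasing bijection of $\mathbb R$ with $\psi(0)=1$, whose derivative vanishes only at $0$. We require

$$|\psi-1|\le\gamma/2\ \text{ on }[-2,2],\qquad h(-\alpha)\ge-\sigma(\alpha)\ \text{ for }0<\alpha\le1,\qquad h'\le H_j\ \text{ on }[0,4t_j].$$

To construct $\psi$, take $\psi'(t)=\sum_{i\in\mathbb Z}\varepsilon_i\chi(2^i|t|)$, where $\chi\geq0$ is smooth and positive exactly on $(1/2,2)$. Let $\varepsilon_i=1$ for $i\le-2$. Let the remaining $\varepsilon_i>0$ be small and decrease fast enough. The stationary points of $f$ are then the origin and the root.

Put $\hat g_k=g(x_k)+2\sum_{i\ge k}\eta_i$. We consider only large $j$, so that in particular $E_j<h(1/2)$. Suppose that the filter is closed, $t(x_k)>0$ and $\hat g_k\le E_j$. Then $\|x_k\|\le1$, and $\hat g_{k+1}\le\hat g_k$ by (8). Since $g(x_k+\alpha d)\ge h(-\alpha)\ge-\sigma(\alpha)$, every step satisfying (7) has $\sigma(\alpha)\le E_j$. Hence

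$$\alpha<\ell_j. \tag{26}$$

Call $k$ *$j$-admissible* if the filter is closed, $\frac34t_j<t(x_k)\le t_j$ and $\hat g_k\le E_j$. We claim that, from a $j$-admissible index, the following holds with conditional probability at least $1-C2^{-j}$: either $t>t_{j+1}$ forever, or the first subsequent index with $t\le t_{j+1}$ is $(j+1)$-admissible.

Run the algorithm for $2K_j$ steps, stopping earlier if $t$ leaves $(t_{j+1},2t_j)$. During this run Lemma 4.2 applies with $\Phi$ the identity, $r_0=1$, $\ell=\ell_j$, $H=H_j$ and $\rho^2=V+\eta_k+H_j\le2E_j$. Its constants do not depend on $j$.

We always have $V^+\le V+2\eta_k+H_j$. If the hypotheses of Lemma 4.2(b) fail, then $V\le C(\eta_k+H_j)$. So in every case

$$\mathbb EV^+\le(1-c)V+C(\eta_k+H_j).$$

Summing over the run gives $\mathbb E\sum V(x_k)\le CE_j$.

By part (a) of the lemma, the martingale part of $t$ over the run has variance at most $CE_j$. By part (c), the absolute values of the drifts sum to at most $CK_j\sqrt{H_j}\le CE_j$, which is below $t_j/8$ for large $j$. Leaving the interval requires a displacement of at least $t_j/4$. By Doob's inequality this has probability at most $CE_j/t_j^2\le C2^{-j}$. By Markov's inequality, $\sum V(x_k)>1$ has probability at most $CE_j$.

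Outside these two events, one of the last $K_j$ indices of the run has $V(x_k)\le1/K_j$. At this index, $k\ge K_j$ and $h(t)\le H_j$, so $\hat g_k\le E_{j+1}$. From then on (26) holds with $\ell_{j+1}$ as long as $t>0$. The first index with $t\le t_{j+1}$, if there is one, therefore has $t>\frac78t_{j+1}$. This proves the claim.

Choose $j_0$ large, with $\sum_{j\ge j_0}C2^{-j}\le1/2$. Apply Lemma 4.1 to the nonempty open set

$$O=\{\tfrac34t_{j_0}<t<t_{j_0},\ g<E_{j_0}/2\}.$$

For large $k_0$, the index $k_0$ is $j_0$-admissible on the event of that lemma. Given this event, the claim shows that $t(x_k)>0$ for all $k$ with probability at least $1/2$. Finally, $t>0$ implies $\|F\|\ge1$. ■

Combining Theorems 1 and 2 gives the main result. We say that $\sigma$ *solves* a class of maps if $F(x_k)\to0$ with probability one for every map in the class, every starting point and every sequence (3).

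**Corollary 1.** *Let Assumptions 1–2 hold, let $n\ge1$, and let $\nu,\nu_1,\dots,\nu_n$ be odd positive integers.*

*(a) The function $\sigma$ solves the proper open polynomial maps with $\deg F_i\le\nu_i$ if and only if*

$$\liminf_{t\to0}\ \sigma(t)/t^{\nu_1\cdots\nu_n}=0 .$$

*For $\sigma(t)=ct^p$ with $p\ge2$, this means $p>\nu_1\cdots\nu_n$.*

*(b) It solves the proper strictly monotone polynomial maps of degree at most $\nu$ if and only if $\liminf_{t\to0}\sigma(t)/t^\nu=0$.*

*(c) It solves the proper analytic maps for which every local minimizer of $f$ is a root if and only if $\liminf_{t\to0}\sigma(t)/t^r=0$ for every $r$.*

*Proof.* Sufficiency is Theorem 1. If all degrees equal $1$, the conditions in (a) and (b) hold by Definition 1. Otherwise necessity follows from Theorem 2, after reordering the equations in (a) so that $\nu_1\ge3$. For (c), if the condition fails for some $r$, use (16) with an odd $\nu\ge\max\{r,3\}$. ■

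## 5 Conclusions

When the Jacobian may be singular, the requirement $\sigma(t)=o(t)$ of [17] is the case $D=1$ of a condition that depends on the degrees. For proper open polynomial maps of odd degrees, the exact order is the Bézout number, which is exponential in $n$ already for cubic systems. Strict monotonicity lowers it to the degree. Infinitely flat forcing functions cover the analytic case, but for $n\ge4$ they do not cover even strictly monotone $C^\infty$ maps. All of this holds for every filter partition, every margin $\gamma$ and every backtracking factor.

Our lower bounds assume $\sigma(t)=O(t^2)$, so they do not treat $1<p<2$. We also leave open the exact threshold for even degrees, the threshold for a fixed tolerance sequence that decays more slowly than Theorem 2 allows, and the smooth case in dimensions $n\le3$.

## References

[1] J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry,* Springer, Berlin (1998)

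[2] M. A. Diniz-Ehrhardt, J. M. Martínez, M. Raydan, *A derivative-free nonmonotone line-search technique for unconstrained optimization,* J. Comput. Appl. Math., Vol. 219 (2008), pp. 383–397

[3] N. I. M. Gould, S. Leyffer, Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares,* SIAM J. Optim., Vol. 15 (2004), pp. 17–38

[4] S. Gratton, C. W. Royer, L. N. Vicente, *A second-order globally convergent direct-search method and its worst-case complexity,* Optimization, Vol. 65 (2016), pp. 1105–1128

[5] D. Greenstein, N. Hallak, *Achieving directional-stationarity from a single random direction step,* arXiv:2605.22045 (2026)

[6] L. Hörmander, *The analysis of linear partial differential operators III,* Springer, Berlin (1985)

[7] C. Huang, Z. Zhang, *Non-convergence analysis of probabilistic direct search,* arXiv:2606.01320 (2026)

[8] S. Ji, J. Kollár, B. Shiffman, *A global Łojasiewicz inequality for algebraic varieties,* Trans. Amer. Math. Soc., Vol. 329 (1992), pp. 813–818

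[9] K. Karatapanis, *One-dimensional system arising in stochastic gradient descent,* arXiv:1802.06760 (2018)

[10] J. Kollár, *An effective Łojasiewicz inequality for real polynomials,* Period. Math. Hungar., Vol. 38 (1999), pp. 213–221

[11] N. Krejić, Z. Lužanin, I. Stojkovska, *Gauss-Newton-based BFGS method with filter for unconstrained minimization,* Appl. Math. Comput., Vol. 211 (2009), pp. 354–362

[12] D. H. Li, M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations,* Optim. Methods Softw., Vol. 13 (2000), pp. 181–201

[13] S. Łojasiewicz, *Ensembles semi-analytiques,* IHÉS lecture notes (1965)

[14] A. Lucchi, A. Orvieto, A. Solomou, *On the second-order convergence properties of random search methods,* arXiv:2110.13265 (2021)

[15] R. Pemantle, *When are touchpoints limits for generalized Pólya urns?,* Proc. Amer. Math. Soc., Vol. 113 (1991), pp. 235–243

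[16] F. J. Solis, R. J.-B. Wets, *Minimization by random search techniques,* Math. Oper. Res., Vol. 6 (1981), pp. 19–30

[17] I. Stojkovska, *A derivative-free filter method with local variations for systems of nonlinear equations*
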